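\documentclass[reprint,amsmath,amssymb,aps,pre]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Nondegenerate multiharmonic breathing states of resonant oscillator populations are not attractors}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
When two populations of phase oscillators are in $k:1$ resonance, the slow oscillators are forced through two harmonics of their phase. Breathing chimeras of this system have been analyzed by altering one harmonic so that the Ott-Antonsen ansatz applies. We prove that the alteration changes the nature of such states. In the continuum limit of the unaltered model, the initial data whose phase-frequency distribution approaches a given breathing state form a meagre set. This holds for all $k\ge2$, nonzero couplings, phase lags and positive frequency densities, provided that both harmonics are active and that orbits with the collective period bifurcate only through ordinary saddle-nodes. The proof rests on a rigidity theorem with no small parameter. Let a time-periodic field be a trigonometric polynomial of zero mean in the phase, contain two harmonics at some instant, and not be a traveling wave. If the periodic orbits on each frequency plateau are hyperbolic, apart from ordinary saddle-nodes at its ends, then the field entrains oscillators at subharmonics of arbitrarily high order. The non-attraction result extends to $m:n$ resonances under the corresponding assumptions.
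\end{abstract}

\maketitle

\section{Introduction}

Collective rhythms seldom occur in isolation. If two populations of oscillators have mean frequencies in a ratio close to $k:1$, phase reduction couples them through the combination $\theta^{\rm fast}-k\theta^{\rm slow}$ \cite{LP,TA,KP15}. A slow oscillator then feels its own population through the first harmonic of its phase and the other population through the $k$th. The Ott-Antonsen ansatz \cite{OA08}, the main tool for studying time-dependent collective states, allows only one harmonic.

Terada and Aoyagi \cite{TA} met this difficulty by replacing the first harmonic inside the slow population with the $k$th. Their modified model reduces to three ordinary differential equations, whose limit cycles include breathing chimeras like those of Ref.~\cite{AMSW}. Because the Ott-Antonsen manifold attracts \cite{OA09,DF}, a stable cycle of these equations is an attractor of the whole modified model, once the slow phases are taken modulo $2\pi/k$. Simulations of the original model gave similar order parameters. This leaves a basic question. Does the model obtained from phase reduction have attracting breathing states too?

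Existing theory does not answer it. The Landau damping theorem of Ref.~\cite{DFG} concerns stationary states with sinusoidal coupling. With higher harmonics, stationary states come in continua if the field has several wells, an effect called multibranch entrainment \cite{Daido,KP13,KP15}, but a weak second harmonic creates no second well. Natural multiharmonic analogues of the Ott-Antonsen manifold are not invariant \cite{Tok}.

A breathing field offers another source of multiplicity. It may lock oscillators at a fraction $p/q$ of its frequency. These oscillators split into $q$ groups, whose sizes record the initial condition. A first harmonic alone never does this, because its period map is a M\"obius transformation \cite{BKT,IRF}. Glutsyuk and Rybnikov \cite{GR} proved a partial converse. For every analytic $V$ with two distinct harmonics, there is a forcing $f$ such that the two-parameter family $\dot\theta=V(\theta)+A+Bf(t)$ has all rational locking regions. Fractional steps for two harmonics have also been computed perturbatively \cite{TF}. In a population, however, the field is determined self-consistently. It cannot be chosen, it need not be small, and its amplitude cannot be varied independently. We need a statement about each individual field.

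In this study we prove such a statement (Theorem~\ref{thm:rigid}). Among fields with finitely many harmonics, two of them active together, only traveling waves have frequency plateaus that are all regular and locally finite. We deduce that no nondegenerate breathing state of the original model with both harmonics active is an attractor (Theorem~\ref{thm:main}). ``Regular'' and ``nondegenerate'' are conditions on the bifurcations of a single oscillator, defined below. We have not been able to remove them.

Section~\ref{sec:model} gives the model and the two theorems. In Sec.~\ref{sec:density} we continue the invariant density to complex frequencies, and in Sec.~\ref{sec:cross} we continue its normalized reciprocal across the plateaus. Rigidity follows in Sec.~\ref{sec:rigid}. We return to the two populations in Sec.~\ref{sec:validity}, treat other resonances in Sec.~\ref{sec:general}, and conclude in Sec.~\ref{sec:conclusion}.

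\section{Model equations and frequency plateaus}\label{sec:model}

In the continuum limit, a state $f=(f_{\rm fast},f_{\rm slow})$ is a pair of probability measures in $(\theta,\omega)\in\T\times\R$, where $\T=\R/2\pi\mathbb Z$. Their frequency marginals have fixed positive densities $g_{\rm fast}$ and $g_{\rm slow}$, for instance Lorentzians. The order parameters are
\[
z_{\rm f}=\int e^{i\theta}df_{\rm fast},\qquad z_j=\int e^{ij\theta}df_{\rm slow}.
\]
In the original model of Ref.~\cite{TA}, the fast and slow measures are transported, respectively, by
\begin{align}
\dot\theta&=\omega+\im\left[e^{-i\alpha}(\mu z_{\rm f}+\nu z_k)e^{-i\theta}\right],\label{eq:fast}\\
\dot\theta&=\omega+\im\left[e^{-i\alpha}(\mu z_1e^{-i\theta}+\nu z_{\rm f}e^{-ik\theta})\right].\label{eq:slow}
\end{align}
We assume $k\ge2$ and $\mu\nu\ne0$; the phase lag $\alpha$ is arbitrary. These equations define a weakly continuous flow \cite{DF}. It commutes with the rotation $R_\varphi$ that adds $\varphi$ to the slow phases and $k\varphi$ to the fast ones.

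A \emph{periodic state} is a solution $f^*$ that is periodic in some frame rotating uniformly with this symmetry. We work in that frame and take the period as the unit of time. The state is \emph{breathing} if $(z_1,z_{\rm f})$ is not of the form $(c_1e^{ict},c_2e^{ikct})$ with $c$ real. This holds, for example, whenever $|z_{\rm f}|$ oscillates. The state is \emph{multiharmonic} if $z_1z_{\rm f}\not\equiv0$. The breathing chimeras simulated for the original model in Ref.~\cite{TA}, with a single slow cluster, are of this kind.

Let $\mathcal O f$ consist of $z_{\rm f},z_1,z_k$ and the law of $(k\theta,\omega)$ in the slow population. We use $k\theta$ so as to ignore the cluster labels, which even the modified model remembers. A solution $f(t)$ \emph{approaches} $f^*$ if there are times $t_n$ and angles $\varphi_n$ with $t_{n+1}-t_n\to1$ and $\varphi_{n+1}-\varphi_n\to0$ such that
\begin{equation}
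\mathcal O R_{-\varphi_n}f(t_n+s)\longrightarrow\mathcal O f^*(s)\label{eq:approach}
\end{equation}
weakly and locally uniformly in $s$. Neither a rate nor an asymptotic phase is required. For a multiharmonic breathing state, Eq.~\eqref{eq:approach} follows from weak convergence of $f(t)$ to the set $\{R_\varphi f^*(s)\}$. Indeed, $(s,\varphi)$ are then local coordinates on this set, and they can be reset to zero after each period.

As initial data we take pairs of measures $g(\omega)\rho(\theta,\omega)\,d\theta\,d\omega$ with $\rho\ge0$ smooth and $\int\rho\,d\theta=1$. With locally uniform convergence of all derivatives, they form a completely metrizable space $\mathcal X$. A subset is \emph{meagre} if it is a countable union of nowhere dense sets. Its complement is then dense. The \emph{basin} of $f^*$ is the set of data in $\mathcal X$ whose solutions approach $f^*$.

In a periodic state, each slow oscillator obeys an equation of the form
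\begin{equation}
\dot\theta=v:=\omega+h(\theta,t),\qquad h=\sum_{0<|j|\le k}h_j(t)e^{ij\theta},\label{eq:forced}
\end{equation}
with $h_{-j}=\bar h_j$ continuous and of period $1$. We call any such $h$ a \emph{field}. It is \emph{multiharmonic} if $h_lh_n\not\equiv0$ for some $1\le l<n$. It is a \emph{traveling wave} if $h=H(\theta-ct)$. Thus the slow field of a multiharmonic breathing state is multiharmonic and is not a traveling wave.

Let $F_\omega$ be the time-one map of Eq.~\eqref{eq:forced}. The mean frequency $\Omega(\omega)=\lim\theta(t)/t$ is continuous and nondecreasing, and $\Omega-\omega$ is bounded. Let $p/q$ be in lowest terms. Since $\partial_\omega F^q_\omega>0$, the equation
\[
F_\omega^q(\theta)=\theta+2\pi p
\]
has a unique solution $\omega=\lambda_{p/q}(\theta)$, which is real analytic on $\T$. Its range is $\{\Omega=2\pi p/q\}$. The orbit through $\theta$ has multiplier $1-\lambda'_{p/q}\partial_\omega F^q_\omega$, so it attracts if $\lambda_{p/q}'>0$ and repels if $\lambda_{p/q}'<0$.

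If $\lambda_{p/q}$ is not constant, its range is called a \emph{plateau}. The plateau is \emph{fractional} if $q\ge2$. It is \emph{regular} if every critical point of $\lambda_{p/q}$ is a nondegenerate global extremum. This means that its periodic orbits are hyperbolic, except for ordinary saddle-nodes at the two ends. The field is \emph{nondegenerate} if, for every integer $p$, the function $\lambda_p$ is constant or has only nondegenerate critical points. Nondegeneracy concerns only orbits of period $1$.

\begin{theorem}\label{thm:rigid}
Let $h$ be a multiharmonic field. Suppose that all its plateaus are regular and that each bounded interval meets only finitely many of them. Then $h$ is a traveling wave.
\end{theorem}

Any other multiharmonic field with only regular plateaus therefore has plateaus with arbitrarily large denominators $q$.

\begin{theorem}\label{thm:main}
Consider Eqs.~\eqref{eq:fast} and \eqref{eq:slow} with $k\ge2$, $\mu\nu\neq0$ and positive frequency densities.

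(a) Every multiharmonic breathing state whose slow field is nondegenerate has a meagre basin.

(b) The slow field of such a state has a fractional plateau, or else it has two attracting orbits of period $1$ throughout an interval of frequencies.

(c) A single meagre set contains the basins of all multiharmonic breathing states whose slow field has a fractional plateau, whether that field is nondegenerate or not.
\end{theorem}

\section{Invariant density at complex frequencies}\label{sec:density}

Until the end of Sec.~\ref{sec:rigid}, $h$ satisfies the hypotheses of Theorem~\ref{thm:rigid}. The union $S$ of the plateaus is then closed. We study doubly periodic solutions of
\begin{equation}
u_t+(vu)_\theta=0,\qquad\frac1{2\pi}\int_0^{2\pi}u\,d\theta=1.\label{eq:cont}
\end{equation}
Angle brackets denote the average over the $(\theta,t)$ torus, and $\|\cdot\|_2$ is the corresponding norm. For nonreal $\omega$, the quantity $\langle vu\rangle$ is a version of Arnold's complex rotation number \cite{Arnold,BG}. Our first lemma uses Denjoy's distortion argument in the spirit of Tsujii \cite{Tsujii}.

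\begin{lemma}\label{lem:real}
For almost every real $\omega\notin S$, Eq.~\eqref{eq:cont} has a nonnegative weak solution in $L^2$.
\end{lemma}

\begin{proof}
Suppose that $r=2\pi p/q$ is not the value of $\Omega$ on a plateau. Then $\lambda_{p/q}$ is a constant $\omega_r$, and at this frequency all orbits have period $q$. Along an orbit put $Y(t)=\exp\int_0^th_\theta\,ds$, which is $q$-periodic, and
\[
V(\theta(t),t)=\int_t^{t+q}\frac{Y(t)}{Y(s)}ds=Y(t)\int_0^q\frac{ds}{Y(s)}.
\]
The first expression defines a positive function on the torus. The second shows that a constant multiple $u^r$ of $1/V$ solves Eq.~\eqref{eq:cont}, and that $u^r$ has the same time average $N_r$ on every orbit. Integration against the invariant density $u^r$ gives $N_r=\|u^r\|_2^2\ge1$.

Define $I$ by $dI=u^r[d\theta-(\omega_r+h)dt]$. It is constant on these orbits, and $I-\theta+rt$ is doubly periodic. In the coordinate $I$, the time-one map is the rotation by $r$. An arc of $I$-length at most $2\pi/q$ therefore has $q$ successive images with disjoint interiors, so its length, integrated over a time $q$, is at most $2\pi$. By the formula for $V$, the density $u^r$ varies on such an arc by at most the factor $K=\exp(2\pi\|h_{\theta\theta}\|_\infty)$.

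Along an orbit with another frequency $\omega$ we have $\dot I=(\omega-\omega_r)u^r$. Over any time $q$, compare it with the $\omega_r$-orbit that starts at the same point. Either $I$ changes by at least $2\pi/q$, or the distortion bound applies throughout and $I$ changes by at least $|\omega-\omega_r|qN_r/K$. Hence
\begin{equation}
|\Omega(\omega)-r|\ge\min\left\{\frac{2\pi}{q^2},\frac{N_r}{K}|\omega-\omega_r|\right\}.\label{eq:slope}
\end{equation}

For almost every $\omega\notin S$, the number $\Omega(\omega)/2\pi$ is irrational and $\Omega'(\omega)$ exists and is finite. By Dirichlet's theorem there are fractions with $q\to\infty$ and $|\Omega(\omega)-r|<2\pi/q^2$. Only finitely many belong to plateaus. Equation~\eqref{eq:slope} gives first $\omega_r\to\omega$ and then $\limsup N_r\le K\Omega'(\omega)$. A weak limit of the $u^r$ is the required solution.
\end{proof}

For $\sigma>0$ we use the Banach algebra norm $|u|_\sigma=\sum_je^{\sigma|j|}\sup_t|u_j(t)|$, where $u_j$ are the Fourier coefficients in $\theta$.

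\begin{lemma}\label{lem:complex}
For $\omega\in\C\setminus S$, Eq.~\eqref{eq:cont} has a solution $u_\omega$ that is $C^1$ in $t$, holomorphic in $(\theta,\omega)$ near $\T\times(\C\setminus S)$, and nonzero for real $\theta$. For real $\theta$ it satisfies $u_{\bar\omega}=\overline{u_\omega}$. Moreover,
\begin{align}
\|u_\omega-1\|_2&\le\|h\|_2/\operatorname{dist}(\omega,S),\label{eq:L2}\\
|u_\omega-1|_\sigma&\le1/2\quad\text{if }|\im\omega|\ge3|h|_\sigma.\label{eq:wide}
\end{align}
\end{lemma}

\begin{proof}
Let $\Pi$ be the projection of $L^2$ onto the functions of zero mean in $\theta$. On its range, $\partial_\theta^{-1}\partial_t$ multiplies $e^{i(j\theta+2\pi nt)}$ by $2\pi n/j$. Thus
\[
\mathcal H=-\partial_\theta^{-1}\partial_t-\Pi h
\]
is self-adjoint there, where $h$ acts by multiplication. Equation~\eqref{eq:cont} for $u=1+\psi$ reads $(\mathcal H-\omega)\psi=h$. For nonreal $\omega$ its unique $L^2$ solution is $u_\omega=1+(\mathcal H-\omega)^{-1}h$.

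Let $\mathsf m$ be the spectral measure of $\mathcal H$ for the vector $h$, and put
\[
\phi(\omega)=1+\|h\|_\infty+\langle hu_\omega\rangle,\qquad
\langle hu_\omega\rangle=\int\frac{d\mathsf m(x)}{x-\omega}.
\]
Take a real $\omega$ and $u=1+\psi$ as in Lemma~\ref{lem:real}. By the spectral theorem, $u_{\omega+i\varepsilon}\to u-\psi_0$, where $\psi_0$ is the projection of $\psi$ onto $\ker(\mathcal H-\omega)$. This kernel is orthogonal to $h$. Hence $\phi(\omega+i0)=1+\|h\|_\infty+\langle hu\rangle\ge1$.

In the upper half-plane, $\arg\phi$ is a bounded harmonic function, and its boundary values vanish almost everywhere on the open set $\R\setminus S$. It therefore tends to zero on that set, and $\log\phi$ continues across it by reflection. Stieltjes inversion shows that $\mathsf m$ is supported in $S$. Consequently $u_\omega$ extends holomorphically in $L^2$ to $\C\setminus S$ and obeys Eq.~\eqref{eq:L2}.

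In Fourier modes, Eq.~\eqref{eq:cont} is
\begin{equation}
\dot u_j+ij\omega u_j=-ij(hu)_j,\qquad u_0=1.\label{eq:modes}
\end{equation}
For $j\neq0$ the periodic solution has $\sup|u_j|\le\sup|(hu)_j|/|\im\omega|$. The contraction principle gives Eq.~\eqref{eq:wide}.

The functions $\log\|u_j\|_2$ are subharmonic in $\omega$ on the connected set $\C\setminus S$. They are locally bounded above uniformly in $j$, and they are at most $-|j|$ on an open subset. By the two-constants theorem \cite{Ransford}, $\|u_j\|_2\le Ce^{-c|j|}$ on each compact subset. Equation~\eqref{eq:modes} turns this into exponential bounds on $\sup|u_j|$ and $\sup|\dot u_j|$. This proves the stated regularity.

The zeros of $u_\omega(\cdot,t)$ near $\T$ move with the complexified flow of Eq.~\eqref{eq:forced}. If $\im\omega\ne0$, a zero on $\T$ has $d(\im\theta)/dt=\im\omega$. All crossings of $\T$ are therefore transversal and in the same direction, and each changes the winding number of $u_\omega(\cdot,t)$ with the same sign. By periodicity there are none.

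Finally, suppose that $u_{\omega_0}(\theta_0,t_0)=0$ with $\omega_0$ real. By Rouch\'e's theorem, every real $\theta$ near $\theta_0$ is a zero of $u_\omega(\cdot,t_0)$ for some nearby $\omega$, which must be real. For real $\omega$, the real zeros form a finite set invariant under the period map. If this set is nonempty, $\Omega(\omega)/2\pi$ is rational, which holds for only countably many $\omega\notin S$. Only countably many $\theta$ can then occur, a contradiction.
\end{proof}

\section{Continuation across a plateau}\label{sec:cross}

The density $u_\omega$ becomes singular on a plateau. We show that its normalized reciprocal
\begin{equation}
P_\omega(\theta,t)=u_\omega(0,0)/u_\omega(\theta,t)\label{eq:P}
\end{equation}
does not. Let $E$ consist of the two ends and the point $\lambda_{p/q}(0)$ of each plateau. This set is locally finite.

\begin{lemma}\label{lem:cross}
The map $\omega\mapsto P_\omega$ extends holomorphically to $\C\setminus E$, with values in the continuous functions on the torus.
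\end{lemma}

Fix a plateau $[\omega_-,\omega_+]$. By passing to the frame rotating at $2\pi p/q$ and taking $q$ as the new unit of time, we may assume $p/q=0$. We write $\lambda=\lambda_0$. By regularity, each branch of fixed points of $F_\omega$ runs from $\omega_-$ to $\omega_+$ and is hyperbolic in between.

Equation~\eqref{eq:cont} says that the form
\[
\eta=u_\omega(d\theta-v\,dt)
\]
is closed. If $W$ is a $C^1$ first integral, that is, $W_t+vW_\theta=0$, then $W^m\eta$ is closed as well. We integrate such forms over closed curves of the real torus that are homotopic to the periodic orbits.

Consider an attracting orbit at an interior frequency $\omega_0$. For $\omega$ near $\omega_0$, let $\Lambda$ be its multiplier. Koenigs' linearization theorem gives a function $\xi(\theta,t;\omega)$ of period $1$ in $t$, with $\xi_\theta\ne0$ and $\dot\xi=(\log\Lambda)\xi$ along orbits. It is holomorphic in $(\theta,\omega)$ near any compact annulus in the real basin. For $\im\omega\ne0$ the complex periodic orbit cannot meet $\T$, since it could cross in only one direction. Then $\xi\ne0$ on the real annulus, and
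\begin{equation}
w=\exp\left[2\pi i\left(\frac{\log\xi}{\log\Lambda}-t\right)\right]\label{eq:w}
\end{equation}
is a first integral there, defined up to a constant factor. It is single valued because $\xi$ is nearly real on the boundary of the annulus.

\begin{lemma}\label{lem:edge}
For all $\omega$ in the upper half-plane close to an interior point of the plateau, $\oint w^m\eta=0$ for every $m\ge1$.
\end{lemma}

\begin{proof}
By analytic continuation along the branch, it suffices to prove this near one interior point close to $\omega_+$. Let $\theta_+(t)$ be the saddle-node orbit at which the branch ends.

\emph{Step 1: a first integral near the saddle-node.}
Since $\lambda''(\theta_+(0))<0$, we can choose an increasing analytic coordinate $x$ near $\theta_+(0)$, and $\kappa>0$, such that
\[
F_\omega(x)=x+(x^2+\beta^2)U(x,\beta^2),\qquad U(0,0)=1.
\]
Here $\omega=\omega_++\kappa\beta^2$, with $\beta$ small and $\re\beta>0$. Put $x=-\beta\cot\beta Z$, so that $dZ=dx/(x^2+\beta^2)$. Let $\Delta(Z)$ be the distance from $Z$ to the poles $(\pi/\beta)\mathbb Z$. Then $|x|\le C(|\beta|+1/\Delta)$. Integrating $dZ$ from $x$ to $F_\omega(x)$ lifts $F_\omega$ to a map $G$ with
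\begin{equation}
|G(Z)-Z-1|+|G'(Z)-1|\le C(|\beta|+1/\Delta)\label{eq:lift}
\end{equation}
wherever the right-hand side is small.

Fix a large real $Z_0$. For small $\beta$, the line
\[
L=Z_0+e^{i(\pi-\arg\beta)/2}\R
\]
stays at distance at least $Z_0/2$ from the poles. Its angle with the real axis lies between $\pi/4$ and $3\pi/4$.

We use the standard Fatou coordinate of an unfolded parabolic point \cite{Shi,MRR}, in the following form. The strip between $L$ and $G(L)$, with its sides identified by $G$, is conformally isomorphic to $\C\setminus\{0\}$. The isomorphism $W$ that sends the upper end to $0$ and $Z_0$ to $1$ depends holomorphically on $\beta$. It extends along orbits by $W\circ G=W$. The construction straightens the linear interpolation between $L$ and $G(L)$, which is uniformly quasiconformal by Eq.~\eqref{eq:lift}. Hence there is an absolute constant $C_0$ such that, on the strip,
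\begin{equation}
\frac{|\im Z|}{C_0}-C_0\le\mp\log|W|\le C_0(|\im Z|+1)\label{eq:qc}
\end{equation}
for $\pm\im Z\ge0$.

\emph{Step 2: the moments.}
Let $\gamma_y$ be the closed curve $\theta=\theta_+(t)-y$, $0\le t\le1$, for small $y\ge0$. Carry a point of $\gamma_y$ back to time $0$ with the flow at frequency $\omega$. It arrives at
\begin{equation}
x=x_0+O(|\beta|^2),\qquad -Cy\le x_0\le-y/C,\label{eq:back}
\end{equation}
where the real number $x_0$ is the result for the flow at $\omega_+$.

Fix $y_1\ll1/Z_0$. For $y_1\le y\le2y_1$ take the branch $Z=-1/x_0+o(1)$ as $\beta\to0$. A bounded number of backward iterates brings $Z$ into the strip, at height $o(1)$. Thus $W$ defines a first integral on the annulus swept by these curves. It is periodic in $t$ because $W\circ G=W$, and $|W|\le e^{2C_0}$. The moments
\[
M_m(\beta)=\oint_{\gamma_y}W^m\eta,\qquad m\ge1,
\]
do not depend on $y$ and are holomorphic in a half-disc $\re\beta>0$, $|\beta|<\beta_0$.

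Put $s=1/\beta$ and fix a large $s_0$. We have $\operatorname{dist}(\omega,S)\ge\kappa|\beta|\re\beta$. Averaging over $y$ and using Eq.~\eqref{eq:L2} gives
\begin{equation}
|M_m|\le C_m|s|^3\qquad(\re s\ge s_0).\label{eq:growth}
\end{equation}

\emph{Step 3: the moments vanish.}
Let $\re s=s_0$ and $\im s\to+\infty$. Then $\arg\beta\to-\pi/2$, the poles lie nearly on the imaginary axis, and the direction of $L$ tends to $3\pi/4$. Let $\mathcal D$ be the set of points to the right of $L$ with $\re(\beta Z)<3\pi/4$. On $\mathcal D$ we have $\Delta\ge Z_0/2$.

Where $2\pi/3\le\re(\beta Z)\le3\pi/4$, Eq.~\eqref{eq:lift} shows that a backward step changes $\re(\beta Z)$ by $-s_0|\beta|^2+O(|\beta|^2)$. This is negative for large $s_0$. Backward orbits therefore stay in $\mathcal D$ until they reach the strip, and $W$ extends holomorphically to $\mathcal D$.

We check that $\mathcal D$ contains the points \eqref{eq:back} for all $0\le y\le2y_1$. For $x=x_0\le0$, the number $\cot\beta Z=|x_0|s$ lies in the first quadrant. Hence
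\[
0\le\re(\beta Z)\le\pi/2,\qquad\im(\beta Z)\le0,
\]
and also $|Z|\ge c\min(|s|,1/|x_0|)$. Both points $\pm i\beta$ are at distance $s_0|\beta|^2$ from the real axis, and $|x_0^2+\beta^2|\ge s_0|\beta|^3$. The error in Eq.~\eqref{eq:back} thus changes $Z$ by $O(|s|/s_0)$, and only by $O(1)$ if $|x_0|\ge2|\beta|$. For small $y_1$ and large $s_0$ we obtain
\[
|Z|\ge10Z_0,\quad-\frac\pi8<\arg Z<\frac{5\pi}8,\quad\re(\beta Z)<\frac{2\pi}3,
\]
so $Z\in\mathcal D$. We may therefore compute $M_m$ on any $\gamma_y$ with $0\le y\le2y_1$.

For $0\le y\le|\beta|^2$ we have $Z=\pi s/2+O(1)$. The backward orbit reaches the strip in at most $2|s|$ steps, each of which changes $\im Z$ by $O(1/Z_0)$. It arrives at height at least $|s|$. Equation~\eqref{eq:qc} gives $|W|\le Ce^{-|s|/C_0}$. Averaging over these $y$, we find
\[
|M_m|\le C_m|s|^4e^{-|s|/C_0}.
\]
A bounded holomorphic function on a half-plane that is not identically zero has a boundary logarithm integrable against the Poisson kernel \cite{Garnett}. By Eq.~\eqref{eq:growth}, $M_m/s^3$ is bounded, and the last estimate violates this integrability. So $M_m$ vanishes on $\re s\geq s_0$, and hence on the whole half-disc.

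\emph{Step 4: comparison with $w$.}
Now fix $|\beta|$ small and take $\arg\beta$ close to $\pi/2$. Then $\omega$ lies just above an interior point of the plateau. The attracting fixed point is $x=i\beta$, with $\log\Lambda=2i\beta[1+O(\beta)]$.

The sector $\Sigma=\{|\arg(Z-Z_0/2)|<\pi/3\}$ is far from the poles, and $G$ maps it into itself. As $Z\to\infty$ in $\Sigma$ we have $x-i\beta\sim2i\beta e^{2i\beta Z}$. Thus $\xi(\cdot,0)$ extends to $\Sigma$ without zeros, and $\log\xi=2i\beta Z+O(1)$. It follows that $w$ is holomorphic and $G$-invariant on $\Sigma$ and tends to zero at the upper end of the strip.

By Eq.~\eqref{eq:qc}, $\Sigma$ contains the part of the strip where $|W|<e^{3C_0}$, because $Z_0$ is large. Hence $w$ is a holomorphic function of $W$ on this disc, vanishing at $W=0$. On $\gamma_{y_1}$, each $w^m$ is then a uniformly convergent series in positive powers of $W$. Step 3 gives $\oint w^m\eta=0$.
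\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cross}]
The reflection $(\theta,\omega)\mapsto(-\theta,-\omega)$ exchanges the two ends of the plateau and the two half-planes. It preserves $w$ and $\eta$ up to constant factors. Applied to the reflected field, Lemma~\ref{lem:edge} gives $\oint w^m\eta=0$ for $m\ge1$ in the lower half-plane as well. Complex conjugation exchanges the half-planes and turns $w$ into a multiple of $1/w$. Therefore
\[
\oint w^m\eta=0\qquad(m\ne0)
\]
for all nonreal $\omega$ near an interior point $\omega_0$.

Take for the contour a level curve $\xi(\cdot,\cdot;\omega_0)=\text{const}\ne0$. It is transversal to the flow, and $w$ maps it onto a Jordan curve around $0$. Choose $c$ so that $\eta-c\,dw/w$ has integral zero. This form annihilates every integer power of $w$. Laurent polynomials are dense in the continuous functions on such a curve \cite{Walsh}, so the form vanishes along the contour. Both $\eta$ and $dw$ are multiples of $d\theta-v\,dt$. Varying the level curve, which does not change $c$, and using analyticity in $\theta$, we get
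\begin{equation}
u_\omega=c'(\omega)\,\xi_\theta/\xi\label{eq:koenigs}
\end{equation}
on the annulus. Reversing time gives the same formula around each repelling orbit.

We can choose these annuli so that they cover the torus. On each of them, $\xi/\xi_\theta$ is holomorphic in $\omega$ in a full neighborhood of $\omega_0$. On an overlap, the ratio of two such functions is holomorphic and nonzero, and by Eq.~\eqref{eq:koenigs} it depends only on $\omega$. If $\omega_0\ne\lambda(0)$, the point $(0,0)$ is on no periodic orbit. Then on each annulus $P_\omega$ equals $\xi/\xi_\theta$ times a function of $\omega$ that is holomorphic near $\omega_0$.
\end{proof}

\section{Results: rigidity of the field}\label{sec:rigid}

We prove Theorem~\ref{thm:rigid} in three steps. The first carries analyticity from large imaginary frequencies to real ones. Potential theory in a parameter has been used in a similar way in linearization problems \cite{PM}.

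\emph{Step 1: $P_\omega$ is entire in $\theta$.}
Fix $\omega\notin E$ and $\sigma>0$. Take a disc of radius $R\ge6|h|_\sigma$ about $0$ in the frequency plane, with its boundary disjoint from $E$. Remove small discs around the points of $E$. The arc of the outer circle with imaginary part at least $R/2$ is one third of that circle. If $R$ is large and the removed discs are small enough, its harmonic measure seen from $\omega$ is at least $1/4$.

On this arc, Eq.~\eqref{eq:wide} bounds the Fourier coefficients of $P$ by $|P_j(t)|\le3e^{-\sigma|j|}$. On the rest of the boundary they are bounded uniformly in $j$ and $t$, by Lemma~\ref{lem:cross}. The two-constants theorem gives $|P_j(t)|\le Ce^{-\sigma|j|/4}$ at $\omega$. Since $\sigma$ is arbitrary, $P_\omega$ is entire in $\theta$, with bounds uniform in $t$.

From now on $\omega$ is real and outside $S$. The set of such frequencies is unbounded above. The function $P=P_\omega$ is positive on $\T$, and Eq.~\eqref{eq:cont} gives, for all complex $\theta$,
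\begin{equation}
P_t+vP_\theta=v_\theta P.\label{eq:sym}
\end{equation}

Let $n$ be the highest harmonic that is nonzero at some time when another harmonic is also nonzero. Choose $l<n$ with $h_lh_n\not\equiv0$, and let $\mathcal I$ be a component of $\{t:h_lh_n\ne0\}$. On $\mathcal I$ the field has degree exactly $n$.

\emph{Step 2: $P$ has degree at most $n$ on $\mathcal I$.}
Fix $t_0\in\mathcal I$, and put $\zeta=e^{i\theta}$ and $a=-inh_n(t_0)$. Along complex orbits,
\[
\frac d{dt}\zeta^{-n}=-inh_n(t)+O(1/|\zeta|).
\]
The right-hand side is within $|a|/4$ of $a$ if $|\zeta|\ge R_0$ is large and $t$ is near $t_0$. Start from $|\zeta_0|>R_0$ at time $t_0$. Follow the orbit in the time direction for which $\re[\overline{\zeta_0^{-n}}\,a(t-t_0)]\ge0$. Then
\[
|\zeta^{-n}|\ge\tfrac34\max\{|\zeta_0|^{-n},|a||t-t_0|\}.
\]
So the orbit stays finite and reaches $|\zeta|=R_0$ within a time $O(R_0^{-n})$. By Eq.~\eqref{eq:sym}, the logarithmic derivative of $P\zeta^{-n}$ along it is
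\[
v_\theta-inv=O(|\zeta|^{n-1})=O(|t-t_0|^{-(n-1)/n}),
\]
which is integrable. Hence $|P(\zeta_0,t_0)|\le C|\zeta_0|^n$. Since $P$ is real on $\T$, it is a trigonometric polynomial of degree at most $n$.

\emph{Step 3: $h$ is a traveling wave.}
By Eq.~\eqref{eq:sym}, $hP_\theta-h_\theta P=-P_t-\omega P_\theta$ has degree at most $n$ on $\mathcal I$. Thus $(P/h)_\theta=O(\zeta^{-n})$ as $\zeta\to\infty$, and $P=\text{const}\cdot h+O(1)$ at each time. Write $h_\pm$ for the positive and negative Fourier parts of $h$, and $P_0>0$ for the mean of $P$. We have shown that
\[
P/P_0=1+bh_++\bar bh_-
\]
with $b=b(t;\omega)$ continuous in $t$. Define
\[
Q_j=\sum_{m\ge1}(j+2m)h_{j+m}\bar h_m,
\]
so that $Q_n=0$. The mean of Eq.~\eqref{eq:sym} gives $\dot P_0=2(\im b)Q_0P_0$. Its $j$th coefficient, $1\le j\le n$, then gives
\begin{equation}
\frac{d}{dt}(bh_j)+ij(\omega b-1)h_j=2(\im b)(Q_j-Q_0bh_j).\label{eq:coef}
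\end{equation}

If $b(t_0)=0$, this equation would imply $b(t)/(t-t_0)\to ij$ for both $j=l$ and $j=n$. So $b\ne0$, and $h_l/h_n$ is $C^1$. Introduce the continuous functions
\[
\delta=\frac{1}{i(n-l)}\frac d{dt}\log\frac{h_l}{h_n},\qquad B=\frac{Q_l}{(n-l)h_l},
\]
which do not depend on $\omega$. Dividing Eq.~\eqref{eq:coef} by $bh_j$ and subtracting the cases $j=l$ and $j=n$ yields
\[
(\omega-\delta)b=1+2iB\im b.
\]
As $\omega\to+\infty$ outside $S$ we therefore have, locally uniformly on $\mathcal I$,
\[
b=\frac1\omega+\frac{\delta}{\omega^2}+\frac{\delta^2+2iB\im\delta}{\omega^3}+O(\omega^{-4}).
\]
Insert this expansion into Eq.~\eqref{eq:coef}, integrated over an arbitrary compact subinterval of $\mathcal I$. The terms of order $\omega^{-1}$ show that the $h_j$ are $C^1$. The terms of order $\omega^{-2}$ for $j=n$ then show that $\delta$ is $C^1$. The resulting equations are
\begin{equation}
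\dot h_j=-ij\delta h_j,\qquad\dot\delta=2nB\im\delta.\label{eq:final}
\end{equation}

The function $|h_lh_n|$ has an interior maximum on $\mathcal I$: either $\mathcal I$ is bounded and the function vanishes at both ends, or $\mathcal I=\R$ and it is periodic. Its logarithmic derivative is $(l+n)\im\delta$, so $\im\delta$ vanishes somewhere. By Eq.~\eqref{eq:final}, $\im\delta$ solves a homogeneous linear equation and therefore vanishes identically. Hence $\delta$ is a real constant $c$. Then $|h_lh_n|$ is constant, so $\mathcal I=\R$, and $h_j(t)=h_j(0)e^{-ijct}$ for all $j$. This proves Theorem~\ref{thm:rigid}.\qed

\section{Validity of the single-harmonic replacement}\label{sec:validity}

We now prove Theorem~\ref{thm:main}. A change in the initial datum changes the field at all later times, and with it the boundaries between the groups of locked oscillators. We do not need to control this feedback. It is enough that the boundaries are always analytic in $\omega$, whereas a generic smooth datum is not.

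Let $J$ be a compact interval and $M$ a measurable function on it. Let $\mathcal E(J,M)\subset\mathcal X$ be the set of data whose slow density $\rho$ satisfies
\begin{equation}
\int_{A(\omega)}\rho\,d\theta-\int_{A'(\omega)}\rho\,d\theta=M(\omega)\quad\text{a.e.\ on }J\label{eq:balance}
\end{equation}
for some disjoint open arcs $A,A'$ whose endpoints are real analytic on $J$. We require $0<|A|<2\pi$ and allow $A'$ to be absent.

\begin{lemma}\label{lem:meagre}
The set $\mathcal E(J,M)$ is meagre.
\end{lemma}

\begin{proof}
Put $D=\int_Ae^{-i\theta}d\theta-\int_{A'}e^{-i\theta}d\theta$. An arc of length $\ell$ and midpoint $\vartheta$ contributes $2\sin(\ell/2)e^{-i\vartheta}$. Disjoint arcs have different midpoints, so $D\ne0$.

Let $\mathcal E_N$ be the set of data that satisfy Eq.~\eqref{eq:balance} for some limits of integration with two properties. They are real on $J$, and holomorphic and bounded by $N$ in its complex $1/N$-neighborhood. They also give $|D|\ge1/N$ on $J$. The sets $\mathcal E_N$ cover $\mathcal E(J,M)$ and are closed by Montel's theorem.

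Suppose that $\mathcal E_N$ has interior. By approximation, the interior contains a datum whose slow density $\rho$ is positive and, for $\omega$ near $J$, is a polynomial in $\omega$ and $e^{\pm i\theta}$. Let $\chi$ be a smooth cutoff equal to $1$ near $J$. For large $m$, the datum with slow density
\[
\rho+e^{-\sqrt m}\chi(\omega)\cos(m\omega-\theta)
\]
also lies in $\mathcal E_N$. Let $D_m$ belong to its limits of integration. Subtracting the two identities \eqref{eq:balance}, we see that
\[
e^{-\sqrt m}\left[e^{im\omega}D_m(\omega)+e^{-im\omega}\overline{D_m(\bar\omega)}\right]
\]
is bounded in the $1/N$-neighborhood of $J$, uniformly in $m$. By Cauchy's estimate, there is a fixed $\varepsilon>0$ with $|D_m|\ge1/2N$ on $J-i\varepsilon$. There the expression grows like $e^{\varepsilon m-\sqrt m}$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We begin with (b). Suppose that the slow field $h$ has no fractional plateau. Its plateaus are then locally finite. Since $h$ is multiharmonic and is not a traveling wave, Theorem~\ref{thm:rigid} provides a plateau that is not regular. By nondegeneracy, the corresponding $\lambda_p$ has a local extremum that is not global, and hence two local maxima. For $\omega$ slightly below the smaller of these maxima, the set $\{\lambda_p>\omega\}$ has at least two components. Their left endpoints give two attracting orbits. This proves (b).

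Next consider any multiharmonic breathing state for which one of the alternatives in (b) holds. Choose a compact interval $J$ of regular values of the relevant $\lambda_{p/q}$ on which $F^q_\omega-2\pi p$ has at least two attracting fixed points on $\T$. For $q\ge2$, a single cycle already supplies them. Denote all the attracting solutions by $x_i(t;\omega)$. They are analytic and strictly increasing in $\omega$.

We may assume that the points $kx_i(0;\omega)$ are distinct modulo $2\pi$ on $J$. To see this, suppose that $k(x_i-x_j)\in2\pi\mathbb Z$, with $i\ne j$, on an open set of $(t,\omega)$ where $z_1(t)\ne0$. Then $x_i-x_j$ is locally a constant $\vartheta\notin2\pi\mathbb Z$, and $h(\theta+\vartheta,t)=h(\theta,t)$ on an interval of $\theta$. This is impossible when the first harmonic is nonzero. So it suffices to shift the time origin of $f^*$ and shrink $J$.

Let $f(t)$ approach $f^*$. Consider the maps that send the slow phase $\theta(t_{qn})-\varphi_{qn}$ to $\theta(t_{qn+q})-\varphi_{qn+q}-2\pi p$. By Eq.~\eqref{eq:approach}, they converge to $F^q_\omega-2\pi p$, uniformly on a complex neighborhood of $\T\times J$. For $n\ge n_0$, their inverse branches contract a small disc around each repelling fixed point into itself. The nested preimages shrink to one point at time $t_{qn_0}$. This point depends holomorphically on $\omega$, and it is the only one whose orbit remains in the disc.

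The oscillators between two consecutive such points converge to the attracting fixed point between them. Going back to time $0$, we obtain disjoint arcs $A_i(\omega)$ with real-analytic endpoints, which fill $\T$ up to those endpoints. Oscillators starting in $A_i(\omega)$ satisfy $\theta(t_{qn})-\varphi_{qn}\to x_i(0;\omega)$ modulo $2\pi$.

By dominated convergence, the limiting law of $k\theta$ at frequency $\omega$ gives the point $kx_i(0;\omega)$ the mass $\int_{A_i}\rho\,d\theta$. By Eq.~\eqref{eq:approach}, for almost every $\omega\in J$ this equals the mass $M_i(\omega)$ given to that point by $f^*(0)$. The initial datum therefore lies in $\mathcal E(J,M_1)$. Both $J$ and $M_1$ depend only on $f^*$, so Lemma~\ref{lem:meagre} and part (b) prove (a).

If $q\ge2$, then $F_\omega$ maps $x_1(0;\omega)$ to a different attracting point, say $x_2(0;\omega)$. Along the times $t_{qn+1}$, the oscillators that converge to $x_2(0;\omega)$ are those from $A_1$. The limit \eqref{eq:approach} is the same along both subsequences, so
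\[
\int_{A_1}\rho\,d\theta=\int_{A_2}\rho\,d\theta.
\]
Return to the original frame and unit of time, which changes $\omega$ by an affine map. The datum lies in $\mathcal E(J',0)$ for some interval $J'$ with rational endpoints. The union of these countably many meagre sets does not depend on $f^*$. This proves (c).
\end{proof}

The modified model behaves differently. There the variable $k\theta$ is forced through a single harmonic. Its distribution forgets the initial condition as it converges to the Ott-Antonsen manifold \cite{OA09,DF}. Only the occupation of the $k$ equivalent clusters is remembered, and it cannot be seen in $k\theta$. In the states covered by Theorem~\ref{thm:main}, the distribution of $k\theta$ itself retains a memory, on a whole interval of frequencies.

The theorem is compatible with the simulations of Ref.~\cite{TA}. It does not say that nearby solutions move far away. For narrow frequency distributions, the oscillators that carry the memory may be a very small fraction of the population.

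\section{General resonant case}\label{sec:general}

The proof did not use Eq.~\eqref{eq:fast}. It applies equally to the resonance $m:n$, which was proposed for further study in Ref.~\cite{TA}. Consider finitely many populations with positive frequency densities, governed by
\begin{equation}
\dot\theta^a=\omega+\sum_b\int\Gamma_{ab}(m_{ab}\theta'-n_{ab}\theta^a)\,df_b(\theta',\omega').\label{eq:general}
\end{equation}
Here the $\Gamma_{ab}$ are real trigonometric polynomials, whose constant terms we absorb in $\omega$. The positive integers $m_{ab},n_{ab}$ satisfy $m_{ab}k_b=n_{ab}k_a$ for some positive integers $k_a$. The symmetry $R_\varphi$ adds $k_a\varphi$ to $\theta^a$. We define approach by Eq.~\eqref{eq:approach} with $\mathcal Of=f$.

\begin{theorem}
Let $f^*$ be a periodic state of Eq.~\eqref{eq:general}. Suppose that the field acting on some population is multiharmonic, is nondegenerate and is not a traveling wave. Then the basin of $f^*$ is meagre.
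\end{theorem}

\begin{proof}
Apply the proofs of Theorem~\ref{thm:main}(b) and (a) to that population. The step that separates the points $kx_i$ is not needed, because the phase itself is now observed.
\end{proof}

The case of one population is the Kuramoto-Daido model with finitely many harmonics. The higher harmonics may be arbitrarily weak.

\section{Conclusion}\label{sec:conclusion}

We asked whether the attracting breathing states found with the Ott-Antonsen ansatz remain attractors when the coupling given by phase reduction is restored. For multiharmonic states with a nondegenerate slow field, the answer is negative at all nonzero coupling strengths, phase lags and frequency widths. Each such state has a meagre basin. The reason is a rigidity property of a single forced oscillator: a multiharmonic field with regular and locally finite plateaus must be a traveling wave.

Several questions remain open. We expect that nondegeneracy can be dropped, but we have not proved it. A multiharmonic breathing state with a nonmeagre basin would need a slow field with no fractional plateau, no multibranch entrainment, and a degenerate orbit of period $1$. Our results concern the joint distribution of phase and frequency, and do not decide whether the order parameters alone can converge to a periodic function. Finally, we have not constructed breathing states or described the solutions near them. The plateaus of unbounded order provided by Theorem~\ref{thm:rigid} suggest that these solutions carry small subharmonics of arbitrarily long period.

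\end{document}
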